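\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,graphicx,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\widetilde{\mathbf{g}}}
\newcommand{\ex}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Analysis of Data-Dependent Sampling\\ for Attribute Efficient Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kukliansky and Shamir showed that a learner who sees only a few attributes of each example can improve the risk bounds of ridge and lasso regression by sampling attributes according to their second moments. We give a short, self-contained proof of their theorem, for the same algorithms and step sizes. One moment calculation serves both problems, and one scalar inequality replaces the five lemmas that handle gradient clipping. The lasso bound gains a better constant and loses its condition on the sample size. When the moments are unknown, we obtain the bounds of their two-phased algorithms with no estimation phase and no concentration inequality.
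\end{abstract}

\section{Introduction}
When every measurement has a price, as in a clinical study, a learner may be unable to collect whole training examples. The local budget model \cite{css} captures this by letting the learner see the label of each example and only $k+1$ of its $d$ attributes, of the learner's choosing. From $m$ such examples it must produce a linear predictor with small expected squared loss.

With uniform sampling, Hazan and Koren \cite{hk} obtained excess risk $O(\sqrt{d/km})$ for ridge regression and $O(\sqrt{d\log d/km})$ for lasso regression. The main result of Kukliansky and Shamir \cite[Theorems 3.5 and 4.6]{ks} is that, given the second moments $s_i=\E[x_i^2]$, the factor $d$ can be replaced by $H+k$ and $S+k$ respectively, where
\[
H=\Big(\sum_{i=1}^d\sqrt{s_i}\Big)^2,\qquad S=\sum_{i=1}^d s_i .
\]
They also treat unknown moments, spending $m_1$ examples on estimation and $m_2$ on learning.

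Our proof of the main result consists of Lemma~\ref{lm:est} and Theorems~\ref{thm:ridge} and~\ref{thm:lasso}. The lemma replaces six moment lemmas of \cite{ks}. After it, the ridge bound is the textbook argument for gradient descent, for which we claim no novelty. The real saving is in the lasso bound, where the algorithm clips its gradient estimates. The existing proof \cite{hk,ks} establishes a regret bound for the clipped estimates, bounds the bias of a clipped random variable, and transfers the regret bound back to the unclipped estimates. We avoid all three steps. The inequality $e^u\le1+u+u^2$ holds for \emph{every} real $u$ once the exponent is clipped, while its right side keeps the unclipped $u$. Hence no biased estimate ever has to be averaged.

For unknown moments we simplify the proof by changing the algorithms. In the lasso scenario it suffices to sample attributes according to the learner's own weights, so the moments need not be estimated at all. In the ridge scenario a running estimate suffices, and we never need to show that it is accurate. Table~\ref{tbl} lists the resulting bounds.

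\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l|l|l|}
\hline
Scenario & $X$ in \cite{ks} & $X$ here\\ \hline
Ridge, known moments & $16(H+k)$ \hfill(Thm.~3.5) & $16(H+k)$\\
Lasso, known moments & $80(S+k)\lambda$, if $m\ge\lambda$ \hfill(Thm.~4.6) & $40(S+k)\lambda$, all $m$\\ \hline
Ridge, only $H$ known & $32H+32\sqrt{5/3}\,d\sqrt{H\epsilon}+16k$ \quad\hfill(Thm.~3.6) & $16H+36d\sqrt{H\epsilon}+4k$\\
Ridge, nothing known & $256\big((\sqrt H+d\sqrt{2\epsilon})^2+k\big)$ \hfill(Thm.~3.12) & $128H+288d\sqrt{H\epsilon}+32k$\\
Lasso, nothing known & $80\big(16S+\frac{88}{3}d\min\{\epsilon,1\}+k\big)\lambda$ \quad\hfill(Thm.~4.7) & $72\big(2S+2d\min\{\epsilon,1\}+k\big)\lambda$\\ \hline
\end{tabular}}
\caption{Excess risk bounds $B^2\sqrt{X/km}$, where $B$ bounds the labels and the predictor's norm, $\lambda=\log2d$, and $\epsilon=\frac{d\log(2d/\delta)}{(k+1)m_1}$ with $0<\delta<1$. In the last three rows, the bounds of \cite{ks} have $m_2$ in place of $m=m_1+m_2$ and are stated with probability $1-\delta$ over the first phase. Ours hold in expectation. Theorem numbers refer to the arXiv version of \cite{ks}.}
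\label{tbl}
\end{table}

Section~\ref{sec:pre} fixes the setting and proves the common lemma. Sections~\ref{sec:ridge} and~\ref{sec:lasso} treat ridge and lasso regression, each with known and then unknown moments, and Section~\ref{sec:sum} concludes. Appendix~\ref{app} returns to the two-phased theorems of \cite{ks}. It derives their bounds in the conditional form as well, and shows that their additional ``probability 1'' clause is false as stated.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Bold letters denote vectors in $\mathbb{R}^d$, and $\e_1,\dots,\e_d$ is the standard basis. We write $\E_t$ for expectation conditioned on everything before round $t$. Logarithms are natural, $\lambda=\log 2d$, and $0/0=0$. The budget parameter $k$ is a positive integer. When the moments are unknown we also assume $k+1\le d$.

\subsection{Linear Regression}
The examples $(\x_t,y_t)$ are independent copies of a pair $(\x,y)$ with $|y|\le B$. The risk is the convex function $L(\w)=\frac12\E[(\ip{\w}{\x}-y)^2]$. In the \emph{ridge scenario}, $\|\x\|_2\le1$ and predictors satisfy $\|\w\|_2\le B$. In the \emph{lasso scenario}, $\|\x\|_\infty\le1$ and predictors satisfy $\|\w\|_1\le B$.

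Each algorithm forms predictors $\w_1,\dots,\w_m$ and returns their average $\bar\w$. We fix an arbitrary predictor $\w^*$ in the relevant ball and bound
\[
\ex=\E[L(\bar\w)]-L(\w^*).
\]

\subsection{Gradient Estimates}
In round $t$ the learner holds a predictor $\w_t$ and a distribution $q_t$ on the attributes, both determined by the past. It reads $k$ attributes drawn independently from $q_t$. If attribute $i$ is drawn $N_{t,i}$ times, it receives the weight $\xi_{t,i}=N_{t,i}/(kq_{t,i})$. Since $N_{t,i}$ is binomial,
\begin{equation}\label{eq:xi}
\E_t[\xi_{t,i}]=1,\qquad \E_t[\xi_{t,i}^2]\le1+\frac1{kq_{t,i}}.
\end{equation}
We allow $q_{t,i}=0$ only if $s_i=0$. Such an attribute vanishes almost surely, so its weight is irrelevant.

The last attribute $j$ is drawn independently, with probability $r_j=w_{t,j}^2/\|\w_t\|_2^2$ for ridge and $r_j=|w_{t,j}|/\|\w_t\|_1$ for lasso. The gradient estimate $\g_t$ has coordinates
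\[
\widetilde g_{t,i}=\phi_t\,\xi_{t,i}\,x_{t,i},\qquad\text{where}\quad \phi_t=\frac{w_{t,j}x_{t,j}}{r_j}-y_t ,
\]
with $\phi_t=-y_t$ if $\w_t=0$. This is the estimator of \cite{ks}. The next lemma uses only \eqref{eq:xi} and the independence of the draws.

\begin{lemma}\label{lm:est}
Let $R=\sum_{t=1}^m\ip{\g_t}{\w_t-\w^*}$. In both scenarios,
\[
\ex\le\frac{\E[R]}m\qquad\text{and}\qquad \E_t[\widetilde g_{t,i}^{\,2}]\le4B^2\Big(s_i+\frac{s_i}{kq_{t,i}}\Big).
\]
\end{lemma}
\begin{proof}
Condition on the past and on $(\x_t,y_t)$. The variable $w_{t,j}x_{t,j}/r_j$ has mean $\ip{\w_t}{\x_t}$. Its second moment is at most $\|\w_t\|_2^2\|\x_t\|_2^2$ for ridge and $\|\w_t\|_1^2\|\x_t\|_\infty^2$ for lasso, hence at most $B^2$. So $\phi_t$ has mean $\ip{\w_t}{\x_t}-y_t$ and second moment at most $4B^2$, and it is independent of $\xi_{t,i}$. Applying \eqref{eq:xi} and averaging over the example gives the second claim, together with $\E_t[\g_t]=\nabla L(\w_t)$. The first claim follows because, by convexity, $L(\bar\w)-L(\w^*)\le\frac1m\sum_t\ip{\nabla L(\w_t)}{\w_t-\w^*}$.
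\end{proof}

\subsection{Related Work}
Cesa-Bianchi, Shalev-Shwartz and Shamir \cite{css} introduced gradient methods for this model. The algorithms for known moments are those of Hazan and Koren \cite{hk}, who build on \cite{chw}, with the sampling probabilities of \cite{ks}. The analyses in \cite{hk,ks} are the closest to ours, and we know of no later simplification of them.

Our potentials are the usual ones: squared distance \cite{zink} and relative entropy \cite{kw}. Controlling a truncation by the logarithm of a quadratic is Catoni's idea \cite{catoni}. Minsker \cite[Remark 1]{minsker} uses the same quadratic as we do for a bounded truncation, and a related inequality for clipping appears in heavy-tailed optimization \cite[Lemma A.1]{zhang}. Charging a second-order term to the comparator goes back at least to \cite{cms}.

For unknown moments, our ridge sampler is that of Borsos, Krause and Levy \cite{bkl}, adapted to $k$ draws. They bound its additive regret, whereas we can afford a constant factor, which allows a direct argument. Our lasso sampler is that of Exp3 \cite{exp3}. Exploration incurs no loss here, as in decoupled bandits \cite{ams}, and the resulting bound resembles those for sparse bandits \cite{bcl}. The adaptive step sizes and their analysis are standard \cite{acg,cms,adagrad,bc}. Our contribution is to show that these devices remove most of the work in \cite{ks}.

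\section{Attribute Efficient Ridge Regression}\label{sec:ridge}
The learner starts anywhere in the Euclidean ball of radius $B$, and takes $\w_{t+1}$ to be the projection of $\w_t-\eta_t\g_t$ onto that ball. Let $D_t=\|\w_t-\w^*\|_2^2\le4B^2$. Projection does not increase the distance to $\w^*$, so expanding the square gives
\begin{equation}\label{eq:gd}
\ip{\g_t}{\w_t-\w^*}\le\frac{D_t-D_{t+1}}{2\eta_t}+\frac{\eta_t}2\|\g_t\|_2^2 .
\end{equation}

\subsection{Known Second Moment Scenario}
The DDAERR algorithm of \cite{ks} uses $q_i=\sqrt{s_i/H}$ in every round, so that $\sum_is_i/q_i=H$. Theorem 3.5 of \cite{ks} is therefore the case $V=H$ of the following.

\begin{theorem}\label{thm:ridge}
In the ridge scenario, use a fixed distribution $q$ with $\sum_is_i/q_i\le V$ and the step size $\eta=1/\sqrt{m(1+V/k)}$. Then
\[
\ex\le4B^2\sqrt{\frac{1+V/k}{m}}.
\]
\end{theorem}
\begin{proof}
Since $\sum_is_i\le1$, Lemma~\ref{lm:est} gives $\E\|\g_t\|_2^2\le4B^2(1+V/k)$. Summing \eqref{eq:gd} yields
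\begin{equation}\label{eq:fixed}
\ex\le\frac{D_1}{2\eta m}+2\eta B^2(1+V/k).
\end{equation}
Substitute $\eta$ and $D_1\le4B^2$.
\end{proof}

\subsection{Unknown Second Moment Scenario}\label{sec:ridgeunknown}
Here and in Section~\ref{sec:lassounknown} we keep $q_{t,i}\ge1/(2d)$ and use the Horvitz--Thompson weights \cite{ht}
\begin{equation}\label{eq:ht}
\xi_{t,i}=\frac{\mathbf 1\{N_{t,i}>0\}}{1-(1-q_{t,i})^k}\le1+\frac1{kq_{t,i}}\le\gamma:=\frac{3d}k .
\end{equation}
The first inequality follows from $(1-q)^k\le1/(1+kq)$. These weights have mean one, so they satisfy \eqref{eq:xi} and Lemma~\ref{lm:est} still applies. We also use the fact that numbers $c_t\ge0$ with partial sums $C_t$ satisfy
\begin{equation}\label{eq:sqrt}
\sum_{t=1}^m\frac{c_t}{\sqrt{C_t}}\le\sum_{t=1}^m2\big(\sqrt{C_t}-\sqrt{C_{t-1}}\big)=2\sqrt{C_m}.
\end{equation}

The ridge learner maintains $Y_{t,i}=\sum_{\tau\le t}\xi_{\tau,i}x_{\tau,i}^2$ and $Q_t=\sum_{\tau\le t}\|\g_\tau\|_2^2$, and samples from
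\[
q_{t,i}=\frac1{2d}+\frac12\cdot\frac{\sqrt{\gamma+Y_{t-1,i}}}{\sum_j\sqrt{\gamma+Y_{t-1,j}}}.
\]

\begin{theorem}\label{thm:ridgeunknown}
Let $V=\min\{2d,\;4H+4d\sqrt{\gamma H/m}\}$. With $\eta_t=B\sqrt{2/Q_t}$, and no move while $Q_t=0$, this learner satisfies
\[
\ex\le4B^2\sqrt{\frac{2(1+V/k)}m}.
\]
If $H$ is known, then $\w_1=0$ and $\eta_t=1/\big(2\sqrt{m(1+V/k)}\big)$ give $\ex\le2B^2\sqrt{(1+V/k)/m}$.
\end{theorem}

For $m\ge m_1$ we have $\epsilon\ge d\log2/(km)$, so $V\le4H+9d\sqrt{H\epsilon}$. This gives the third and fourth rows of Table~\ref{tbl}. Also $V+k\le3d$, so both bounds are at most $4B^2\sqrt{6d/km}$, the worst-case bound stated in \cite{ks}.

\subsubsection{Proof of Theorem~\ref{thm:ridgeunknown}}
Put $W=\sum_i\sqrt{Y_{m,i}}$. Since $\E[Y_{m,i}]=ms_i$, the triangle inequality in $L^2$ gives $\E[W^2]\le mH$. By \eqref{eq:ht} we have $Y_{t,i}\le\gamma+Y_{t-1,i}$, and so $q_{t,i}\ge\sqrt{Y_{t,i}}\big/\big(2(W+d\sqrt\gamma)\big)$. Applying \eqref{eq:sqrt} to each attribute,
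\[
\E\sum_{t,i}\frac{s_i}{q_{t,i}}
=\E\sum_{t,i}\frac{Y_{t,i}-Y_{t-1,i}}{q_{t,i}}
\le4\,\E\big[(W+d\sqrt\gamma)W\big]
\le4mH+4d\sqrt{\gamma mH}.
\]
The left side is also at most $2dm$, hence at most $mV$. By Lemma~\ref{lm:est}, $\E[Q_m]\le4B^2m(1+V/k)$. Thus \eqref{eq:fixed} holds for any constant step size, and $D_1\le B^2$ gives the second claim.

For the first claim, rounds with $Q_t=0$ contribute nothing to $R$. Sum \eqref{eq:gd} over the other rounds. Because $1/\eta_t$ is nondecreasing and $D_t\le4B^2$, the first terms add up to at most $2B^2/\eta_m=B\sqrt{2Q_m}$. By \eqref{eq:sqrt}, so do the second terms. Hence $\E[R]\le2B\sqrt{2\E[Q_m]}$, and Lemma~\ref{lm:est} completes the proof.\qed

\section{Attribute Efficient Lasso Regression}\label{sec:lasso}
Let $\vv$ range over the $2d$ vertices $\pm\e_i$ of the unit $\ell_1$ ball. The learner keeps a distribution $p_t$ on them and uses $\w_t=B\sum_{\vv}p_t(\vv)\vv$. Likewise $\w^*=B\sum_{\vv}p^*(\vv)\vv$ for some distribution $p^*$.

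Let $\psi(u)=\max\{-1,\min\{u,1\}\}$. This function is odd, and
\begin{equation}\label{eq:clip}
e^{\psi(u)}\le1+u+u^2\qquad\text{for all real }u.
\end{equation}
For $|u|\le1$ this follows from the exponential series. For $u>1$ the left side is $e$ and the right side exceeds $3$. For $u<-1$ the left side is $1/e$ and the right side exceeds $1$.

\subsection{Known Second Moment Scenario}
Start from the uniform distribution $p_1$ and update by
\begin{equation}\label{eq:eg}
p_{t+1}(\vv)=\frac{p_t(\vv)\,e^{\psi(u_t(\vv))}}{Z_t},\qquad u_t(\vv)=-\eta\ip{\g_t}{\vv},
\end{equation}
where $Z_t$ is the normalizing constant. With $q_i=s_i/S$, this is exactly the DDAELR algorithm of \cite{ks}. Its weights $z_t^{\pm}[i]$ are proportional to $p_t(\pm\e_i)$, and clipping $\widetilde g_{t,i}$ at $1/\eta$ is the same as clipping $\eta\widetilde g_{t,i}$ at $1$.

\begin{theorem}\label{thm:lasso}
In the lasso scenario, use \eqref{eq:eg} with a fixed distribution $q$ such that $\max_is_i/q_i\le V$, and with $\eta=\frac1{2B}\sqrt{\frac{\log2d}{5m(1+V/k)}}$. Then for every $m\ge1$,
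\[
\ex\le\frac{14}5B^2\sqrt{\frac{5(1+V/k)\log2d}{m}}.
\]
\end{theorem}
\begin{proof}
Let $\Phi_t=-\sum_{\vv}p^*(\vv)\log p_t(\vv)$, so that $\Phi_t\ge0$ and $\Phi_1=\log2d$. We apply $\log a\le a-1$ and then \eqref{eq:clip}, omitting the argument $\vv$:
\begin{align*}
\Phi_{t+1}-\Phi_t
&=\log Z_t+\sum_{\vv}p^*\,\psi(-u_t)\\
&\le\sum_{\vv}p_t\big(e^{\psi(u_t)}-1\big)+\sum_{\vv}p^*\big(e^{\psi(-u_t)}-1\big)\\
&\le\sum_{\vv}(p_t-p^*)\,u_t+\sum_{\vv}(p_t+p^*)\,u_t^2 .
\end{align*}
The first sum in the last line equals $-\frac\eta B\ip{\g_t}{\w_t-\w^*}$. By Lemma~\ref{lm:est} and $s_i\le1$, every vertex has $\E_t[u_t(\vv)^2]\le4\eta^2B^2(1+V/k)$, and the weights $p_t+p^*$ add up to $2$. Summing over $t$ and taking expectations,
\[
\ex\le\frac{\E[R]}m\le\frac{B\log2d}{\eta m}+8\eta B^3(1+V/k).
\]
Substitute $\eta$.
\end{proof}

The case $V=S$ is Theorem 4.6 of \cite{ks}, with $14/5$ in place of $4$ and without the hypothesis $m\ge\log2d$. That hypothesis was needed only to bound the bias of the clipped estimates.

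\subsection{Unknown Second Moment Scenario}\label{sec:lassounknown}
Let $a_{t,i}=p_t(\e_i)+p_t(-\e_i)$. In the proof above, the learner's share of the second-order term depends on the sampling through $\sum_ia_{t,i}s_i/q_{t,i}$. This is at most $S$ when $q_{t,i}=s_i/S$, but also when $q_{t,i}=a_{t,i}$, a choice that needs no knowledge of the moments. The comparator's share is unnecessary if nothing is clipped, which we can arrange by mixing in the uniform distribution.

We therefore use the weights \eqref{eq:ht} with
\[
q_{t,i}=\frac1{2d}+\frac{a_{t,i}}2 .
\]
In the lasso scenario $|\phi_t|\le2B$, so $\|\g_t\|_\infty\le M:=2B\gamma$. Let $c_t=\sum_ia_{t,i}\widetilde g_{t,i}^{\,2}$, with partial sums $C_t$. The learner sets
\[
\theta_t=-\sum_{\tau<t}\g_\tau,\qquad
\eta_t=\sqrt{\frac{\lambda}{\lambda M^2+C_{t-1}}},\qquad
p_t(\vv)\propto e^{\eta_t\ip{\theta_t}{\vv}} .
\]

\begin{theorem}\label{thm:lassounknown}
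This learner satisfies
\[
\ex\le6B^2\left(\sqrt{\frac{(2S+k)\log2d}{km}}+\min\Big\{\frac{d\log2d}{km},1\Big\}\right).
\]
\end{theorem}

Write $\rho=d\lambda/(km)$. Squaring the bound shows that $\ex\le B^2\sqrt{X/km}$ for $X=72(2S+k+d\min\{\rho,1\})\lambda$. Since $\rho\le2\epsilon$ for $m\ge m_1$, this gives the last row of Table~\ref{tbl}. Also $X\le288d\lambda$, which is below the worst-case value $61^2d\lambda$ stated in \cite{ks}.

\subsubsection{Proof of Theorem~\ref{thm:lassounknown}}
Let $F_\eta(\theta)=\frac1\eta\log\big(\frac1{2d}\sum_{\vv}e^{\eta\ip{\theta}{\vv}}\big)$, which is nondecreasing in $\eta$ by Jensen's inequality. We have $\eta_{t+1}\le\eta_t\le1/M$, so \eqref{eq:clip} applies with no clipping and gives
\[
F_{\eta_{t+1}}(\theta_{t+1})-F_{\eta_t}(\theta_t)
\le\frac1{\eta_t}\log\sum_{\vv}p_t(\vv)e^{-\eta_t\ip{\g_t}{\vv}}
\le-\frac{\ip{\g_t}{\w_t}}B+\eta_tc_t .
\]
Moreover, $F_\eta(0)=0$ and $F_\eta(\theta)\ge\|\theta\|_\infty-\lambda/\eta\ge\ip{\theta}{\w^*}/B-\lambda/\eta$. Since $d\ge2$, we have $c_t\le M^2\le\lambda M^2$, and hence $\eta_t\sqrt{C_t}\le\sqrt\lambda$. Summing over $t$ and using \eqref{eq:sqrt},
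\[
\frac RB\le\frac\lambda{\eta_{m+1}}+\sum_{t=1}^m\eta_tc_t\le\lambda M+3\sqrt{\lambda C_m}.
\]
By Lemma~\ref{lm:est} and $a_{t,i}\le2q_{t,i}$, we have $\E[C_m]\le4B^2m(1+2S/k)$. Taking expectations gives the claim with $\rho$ in place of $\min\{\rho,1\}$. For $\rho>1$ the claim is trivial, because $0\le L\le2B^2$ on the ball.\qed

\section{Summary and Extensions}\label{sec:sum}
The data-dependent bounds of \cite{ks} follow from one coordinatewise moment bound and one potential calculation for each norm. The proof of Theorem~\ref{thm:lasso} needs only convexity and unbiased gradient estimates with bounded coordinatewise second moments, so it applies to other losses for which such estimates exist.

Two questions remain. We do not know whether the additional term $d\sqrt{\gamma H/m}$ in Theorem~\ref{thm:ridgeunknown} can be reduced. Also, our bounds, like those of \cite{ks}, concern the expected risk, and an equally short high-probability analysis would be of interest.

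\appendix
\section{The Two-Phased Statements}\label{app}
Nothing above depends on this appendix. Theorems 3.6, 3.12 and 4.7 of \cite{ks} bound the expected excess risk conditioned on the first phase. Each has two clauses: a worst-case bound with probability $1$, and the bound of Table~\ref{tbl} with probability $1-\delta$.

If $m_1\le m_2$, running the learners of Theorems~\ref{thm:ridgeunknown} and~\ref{thm:lassounknown} on the last $m_2$ examples gives both clauses with probability $1$. For any $m_1$ and $m_2$, running them on all the examples gives both bounds in unconditional expectation. We add two facts about the conditional form for arbitrary $m_1$.

\subsection{The Probability 1 Clause}
This clause fails for the algorithms of \cite{ks}. Take $d=2$ and $k=B=1$, let $\x$ be uniform on $\{\e_1,\e_2\}$, and let $y=x_2$, so that $L(\e_2)=0$. With positive probability, the first phase meets only $\x=\e_1$ and estimates the moments as $(1,0)$. The algorithms add $13\epsilon/6$ to these estimates and sample in proportion to the results, or to their square roots. On this event, therefore, $q_2\to0$ as $m_1\to\infty$.

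With probability at least $1-m_2q_2$, the second phase then never draws attribute $2$ from $q$. In that case $\bar w_2=0$ (for ridge, start at $\e_1$), and $L(\bar\w)\ge1/4$. Fixing a large $m_2$ and letting $m_1\to\infty$ contradicts the claimed $O(1/\sqrt{m_2})$ bound.

\subsection{The Probability $1-\delta$ Clause}
This clause follows from Theorems~\ref{thm:ridge} and~\ref{thm:lasso} by the upper confidence approach of \cite{ks}, with a slightly different estimator. Read a uniformly random set of $k+1$ distinct attributes from each of the first $m_1$ examples. Let $T_i$ be the sum of the observed squares of attribute $i$, and let $n=(k+1)m_1/d$.

Then $T_i$ is a sum of independent variables in $[0,1]$, and its mean is $ns_i$. On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$, so $\E[e^{T_i}]\le e^{2ns_i}$ and $\E[e^{-T_i}]\le e^{-ns_i/2}$. Since $e^{-n\epsilon}=\delta/(2d)$, Markov's inequality and a union bound show that with probability at least $1-\delta$, for all $i$,
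\[
s_i\le\hat s_i:=\min\{1,\,2T_i/n+2\epsilon\}\le4s_i+4\min\{\epsilon,1\}.
\]

For ridge, take $q_i=\sqrt{\hat s_i}/U$, where $U=\sum_i\sqrt{\hat s_i}\le2\sqrt H+2d\sqrt\epsilon$. Then $\sum_is_i/q_i\le U\sqrt H\le U^2$. Apply Theorem~\ref{thm:ridge} to the remaining $m_2$ examples, with $V=U\sqrt H$ if $H$ is known and $V=U^2$ otherwise. For lasso, apply Theorem~\ref{thm:lasso} with $V=\sum_i\hat s_i$ and $q_i=\hat s_i/V$. The resulting values of $X$ are at most
\[
32H+32d\sqrt{H\epsilon}+16k,\qquad 64(\sqrt H+d\sqrt\epsilon)^2+16k,\qquad 40\big(4S+4d\min\{\epsilon,1\}+k\big)\lambda ,
\]
and each is at most the corresponding value of \cite{ks} in Table~\ref{tbl}.

\end{document}
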